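# Sortable Comparative Synthesis: Proving Convergence with Three Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In comparative synthesis, a learner searches for a good program by asking a teacher to compare candidates. The main convergence theorem of Wang, Li, Jiang, Qiu and Rao states that, on a sortable target function space, their voting-guided learner reaches median quality $1-1/\Omega(1.5^n)$ after $n$ queries. This note has three parts. First, we prove the theorem under its stated hypotheses in two paragraphs, without probability, and with a stronger conclusion: the quality is $1$ after one query. The reason is that a Condorcet cycle limits such a problem to two metric vectors. Second, we show that the theorem is false without the hypothesis that supplies the cycle. Third, we recover a geometric rate without that hypothesis, under explicit assumptions on the candidate pool.

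## 1 Introduction

A network architect who cannot write down her objective can often still say which of two designs she likes better. Wang et al. [2023] turn this observation into a synthesis framework. Their learner keeps a committee of conjectured objectives, each paired with its favorite program, and asks the question that eliminates the most programs in the worst case.

Their main convergence guarantee, Theorem 4.11, concerns *sortable* target function spaces. It bounds the median quality after $n$ queries from below by $1-1/\Omega(1.5^n)$. We revisit this guarantee and contribute the following.

- **A short proof (§4).** By definition, a target function space realizes every ranking of every finite set. A sortable space cannot realize the three cyclic rankings of three solutions. Hence there are at most two metric vectors, and the learner's first query decides between them. The proof uses no earlier result.

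- **A counterexample to the broader reading (§5.1).** One may want to apply the theorem to a restricted template that does not realize every ranking. That statement is false, even for linear objectives on a convex problem with two metrics.

- **A guarantee for restricted templates (§5.2).** If the learner works through a fixed random pool and its committee represents the teacher, sortability gives median quality at least $1-2^{1-n}$.

**Scope.** The proof in §4 covers the whole theorem as stated. It also shows that the hypotheses are far more restrictive than they appear, and exclude the networking examples that motivated them. The results for restricted templates in §5.2 need additional assumptions and are not part of that proof.

## 2 Motivation

**The existing argument.** Wang et al. proceed in four steps:

1. A halving lemma shows that some comparison removes half of a sortable pool.
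2. This reduction is transferred from the pool to the whole search space.
3. The output is treated as the best of about $1.5^n$ independent uniform samples.
4. The median of a beta distribution gives the rate.

**Why a different argument?** Steps 2 and 3 are argued informally. The fraction removed from a sample does not bound the fraction removed from the population. Moreover, the output changes only when the teacher accepts a proposal, and the learner may keep comparing without ever proposing. Proposition 5.1 shows that this happens. A correct proof must therefore use a hypothesis that the four steps leave aside, namely the definition of a target function space. Once it is used, all four steps can be omitted.

## 3 The Setting, Formally

This section restates the notions of Wang et al. [2023] that we need.

### 3.1 Problems and Queries

A comparative synthesis problem determines a set $S$ of *solutions*, a *metric vector* $M(c)\in\mathbb R^d$ for each $c\in S$, and a *teacher* who holds a total preorder $\lesssim_{\mathcal T}$ on $\mathbb R^d$. Solutions are compared through their metric vectors. The *quality* of a solution is

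$$\mathrm{Quality}(c)=\Pr[X\lesssim_{\mathcal T}c],$$

where $X$ is a uniformly random solution.

The learner holds a *running best* $r\in S$ and has two queries:

- $\mathrm{Compare}(c,c')$ returns $<$, $>$ or $=$, and leaves $r$ unchanged.
- $\mathrm{Propose}(c)$ is accepted exactly when $c>_{\mathcal T}r$, in which case $c$ replaces $r$.

In particular, $r$ never gets worse for the teacher.

### 3.2 Target Functions and Sortability

A *target function* $O:\mathbb R^d\to\mathbb R$ ranks solutions by the value $O(M(c))$. We write $\lesssim_O$ for this ranking. We call an arbitrary set of target functions a *family*.

**Definition 3.1 (Target function space; their Def. 4.1).** A family $\mathcal O$ is a *target function space* if, for every total preorder on $\mathbb R^d$ and every finite $F\subset\mathbb R^d$, some $O\in\mathcal O$ induces that preorder on $F$.

**Definition 3.2 (Pareto candidate set; their Def. 4.4).** A *Pareto candidate set* (PCS) is a finite partial map $\mathscr G$ from $\mathcal O$ to $S$ such that $\mathscr G(O')\lesssim_O\mathscr G(O)$ for all $O,O'\in\operatorname{dom}\mathscr G$. The elements of its image are the *candidates*.

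Wang et al. describe $\mathscr G(O)$ as "effectively optimal" and specify this by the inequality above. Their Lemma 4.8 uses the definition in this sense, building a PCS on arbitrarily chosen solutions. Remark 4.2 below covers the stricter reading in which $\mathscr G(O)$ must be a global optimum.

**Definition 3.3 (Sortability; their Def. 4.9).** A PCS $\mathscr G$ is *sortable* if its candidates have a total order $\prec$ such that, whenever $a\prec b\prec c$,

$$\mathscr G(O)=a\ \Rightarrow\ b>_O c,\qquad\qquad \mathscr G(O)=c\ \Rightarrow\ b>_O a.$$

A family is sortable for a problem if every PCS over it is sortable.

### 3.3 The Algorithm

The voting-guided learner (their Algorithm 1) starts with some solution $r$ and an empty PCS $\mathscr G$. It repeats the following round, stopping when the query budget is spent or no candidate remains.

1. **Refill.** If there are fewer than $\mathrm{Thresh}$ candidates, try to extend the PCS by pairs $(O,c)$ such that $O$ agrees with all answers so far and $c>_O r$.
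2. **Ask.** Make a most informative query about the candidates. It makes no difference below whether $r$ may also appear in a comparison.
3. **Prune.** Delete each $O$ that would have answered differently. After an accepted $\mathrm{Propose}(c)$, also delete each $O$ with $\mathscr G(O)\lesssim_O c$.

A candidate disappears when all functions mapped to it are deleted. The *informativeness* of a query is the minimum, over its possible answers, of the number of candidates that disappear.[^1]

Steps 1 and 3 maintain the invariant

$$\mathscr G(O)>_O r\qquad\text{for all }O\in\operatorname{dom}\mathscr G. \tag{I}$$

Consequently, either answer to $\mathrm{Propose}(c)$ deletes every function mapped to $c$. Every proposal thus has informativeness at least $1$.

[^1]: We follow the prose specifications in §§4.2–4.3 of Wang et al. and their Example 4.5. The formula for *NewBest* in their Fig. 4 has one inequality reversed relative to these. The proof of Theorem 4.1 works with either version of that formula.

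## 4 Convergence with Sortability

We now prove Theorem 4.11 of Wang et al. The argument holds for every threshold, sampling rule and tie-breaking rule.

**Theorem 4.1.** *Run the voting-guided learner on a comparative synthesis problem with a sortable target function space. If it terminates after $n\ge1$ queries, its output has quality $1$. In particular, the median quality is at least $1-1/\Omega(1.5^n)$.*

*Proof.* Suppose that three solutions $a,b,c$ have distinct metric vectors. Definition 3.1 supplies target functions with the rankings

$$O_a:\ a>b>c,\qquad O_b:\ b>c>a,\qquad O_c:\ c>a>b.$$

The map $O_x\mapsto x$ is a PCS, so it is sortable. By cyclic symmetry we may assume that $b$ lies in the middle of the order. Sortability then requires $O_c$ to prefer $b$ to $a$, which it does not. So the solutions have at most two metric vectors.

Now consider the first query. By (I), no candidate has the vector $M(r)$, so all candidates share the other vector, and every function in $\operatorname{dom}\mathscr G$ prefers it to $M(r)$. The functions are therefore unanimous on every comparison, and the unanimous answer deletes nothing. Thus comparisons have informativeness $0$, and the learner makes a proposal. Afterwards $r$ is at least as good for the teacher as both vectors, so it has quality $1$. Later queries cannot make it worse. ∎

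**Remark 4.2 (Global optima).** The theorem also holds if every $O\in\mathcal O$ has a maximizer in $S$ and a PCS must map each function to a maximizer. Only the first paragraph of the proof changes.

Suppose there are three metric vectors. Choose three functions in turn, each ranking a solution with an unused vector above the maximizers chosen so far. Their maximizers $a,b,c$ have distinct vectors. Enlarge this PCS to include functions with the three cyclic rankings of $a,b,c$, and sort it, say with $a\prec b\prec c$. One of the cyclic functions, $O$, ranks $b$ below both $a$ and $c$, so $\mathscr G(O)\ne b$. But $\mathscr G(O)\prec b$ gives $b>_O c$, and $b\prec\mathscr G(O)$ gives $b>_O a$. Both are contradictions.

## 5 Restricted Families

Objectives used in practice come from templates that do not satisfy Definition 3.1. This section examines what remains true for them.

### 5.1 Sortability Alone Is Not Enough

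Call a problem *convex* if, for all solutions $a,c$ and all $\alpha\in[0,1]$, some solution has metric vector at least $\alpha M(a)+(1-\alpha)M(c)$ in every coordinate.

**Proposition 5.1.** *There are a convex problem with two metrics and a sortable family of increasing linear functions, containing the teacher's objective, with the following property. With $\mathrm{Thresh}=4$, uniform sampling and any budget $n$, the learner has probability at least $4/5$ of making all $n$ queries and returning a solution of quality below $4/5$.*

*Proof.* Let $S=[0,1]$ and $M(c)=(2c,-c^2)$. Both coordinates are concave, so the problem is convex. For $t\in[0.9,1]$, let $O_t(v)=tv_1+v_2$. Then

$$O_t(M(c))=t^2-(c-t)^2,$$

so $O_t$ prefers solutions closer to $t$. The teacher uses $O_1$, and hence $\mathrm{Quality}(c)=c$.

The usual order sorts every PCS. Indeed, if $a<b<c$ are candidates and $\mathscr G(O_t)=a$, then $t\le(a+b)/2<b$, so $O_t$ prefers $b$ to $c$. The other condition is symmetric.

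Draw the initial $r$ uniformly. Let each refill add four pairs $(O_t,t)$, with $t$ drawn uniformly from the values consistent with the answers. These values always include an interval ending at $1$, so almost surely every query is chosen with at least four distinct candidates present.

Suppose $r<0.8$, which has probability $4/5$. Every $O_t$ prefers every candidate $c$ to $r$, because $|c-t|\le0.1<|r-t|$. Accepting $\mathrm{Propose}(c)$ would therefore remove only $c$, so proposals have informativeness $1$.

In a comparison of the second and third smallest candidates, the functions of the two smallest vote one way and all the others vote the opposite way. This query has informativeness at least $2$. Hence the learner never proposes, and $r$ never changes.

Finally, in each round the function of the largest candidate agrees with the teacher on all candidates and $r$. It survives the round, so the PCS never empties and all $n$ queries are made. ∎

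### 5.2 Convergence on a Fixed Pool

The halving idea of Wang et al. does give a rate when the pool is never refilled and the committee represents the teacher. Here quality may be measured against any distribution $\mu$ on $S$ for which the teacher's ranking is measurable.

**Theorem 5.2.** *Draw the initial $r$ and $N$ further solutions independently from $\mu$. Run the learner with budget $n$ and no refills, starting from a PCS $\mathscr G$ that satisfies* (I) *and whose candidates are among the samples. Assume that, unless $r$ is already a best sample for the teacher, some $O^*\in\operatorname{dom}\mathscr G$ ranks the samples as she does and is mapped to a best one.*

*Then the median quality of the output is at least $2^{-1/(N+1)}$ in each of the following cases:*

1. *$N\le n$;*
2. *$\mathscr G$ is sortable and $N\le2^{n-1}$.*

*Proof.* We first show that the PCS empties within the budget. Proposals have informativeness at least $1$, so every chosen query removes a candidate. This settles case 1.

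In case 2, pruning preserves sortability. Let the current candidates be $x_1\prec\dots\prec x_m$ with $m\ge3$, and put $k=\lfloor m/2\rfloor$. A function mapped to $x_i$ with $i\le k$ weakly prefers $x_k$ to $x_{k+1}$, and strictly so if $i<k$. The symmetric statement holds for $i\ge k+1$. So a strict answer to $\mathrm{Compare}(x_k,x_{k+1})$ removes at least $k$ candidates, and a tie removes at least $m-2\ge k$. The chosen query is at least as informative, and thus leaves at most $\lceil m/2\rceil$ candidates. This also holds for $m=2$. After $n-1$ queries at most one candidate remains, and one more query removes it.

Next, the output is a best sample. This is clear if the initial $r$ is one. Otherwise, $O^*$ never disagrees with the teacher, so it can be deleted only when she accepts a proposal at least as good as $\mathscr G(O^*)$.

Finally, let $A=\{x:\mathrm{Quality}(x)\le s\}$. If $j$ independent samples all lie in $A$, then one of them lies in $A$ and weakly beats the others. Hence $\mu(A)^j\le js^{j-1}$, and letting $j\to\infty$ gives $\mu(A)\le s$. The output lies in $A$ only if all $N+1$ samples do. A median $s$ therefore satisfies $1/2\le s^{N+1}$. ∎

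Taking $N=n$ gives, in this model, the bound $2^{-1/(n+1)}$ of their Theorem 4.6. Taking $N=2^{n-1}$ in the sortable case gives median quality at least

$$1-\frac{\ln2}{N+1}\ \ge\ 1-2^{1-n}.$$

A suitable PCS exists whenever the family contains the teacher's objective. Take one function for each ranking that the family induces on the samples, map it to a favorite sample, and omit the functions for which $r$ is a favorite. We make no claim about the cost of this construction.

It remains to say when a pool is sortable. Theorem 4.15 of Wang et al. addresses convex problems with two metrics. Its printed concavity condition is

$$O(\alpha u+(1-\alpha)v)\ge\max(O(u),O(v)).$$

Setting $\alpha=0$ and $\alpha=1$ forces $O$ to be constant, so no target function space satisfies this condition. Their chord argument does work for ordinary concavity, in the following form.

**Proposition 5.3.** *Consider a convex problem with two metrics and a PCS whose candidates are Pareto optimal. Suppose that its functions are concave and nondecreasing, and that none ties its own candidate with another. Then the PCS is sortable.*

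*Proof.* The candidates have distinct vectors and hence, by Pareto optimality, distinct first metrics. Order them by the first metric. Given $a\prec b\prec c$, choose $0<\alpha<1$ such that $z=\alpha M(a)+(1-\alpha)M(c)$ has the same first coordinate as $M(b)$. Then $M(b)\ge z$, since otherwise convexity gives a solution dominating $b$. If $\mathscr G(O)=a$, then

$$O(M(b))\ \ge\ O(z)\ \ge\ \alpha\,O(M(a))+(1-\alpha)\,O(M(c))\ >\ O(M(c)).$$

The case $\mathscr G(O)=c$ is symmetric. ∎

## 6 Related Work

**Comparative synthesis.** The framework, the algorithm and the convergence theorem are due to Wang et al. [2023], whose proof is the only earlier one we know. Their query rule is related to query by committee [Seung et al. 1992]. Section 5.2 adapts their median comparison, best-of-sample estimate and chord argument, and adds assumptions under which these yield a proof. In contrast, §4 uses none of these ingredients.

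**Single-peaked preferences.** Sortability is a form of single-peakedness [Black 1948]. The three cyclic rankings go back to Condorcet [1785]. It is classical that single-peaked voters never rank the middle of three alternatives last. This is a case of the value restriction of Sen [1966], and it underlies one of the two conditions in the characterization of Ballester and Haeringer [2011]. Our contribution is to observe that this fact, together with Definition 3.1, settles the convergence theorem.

**Search by comparisons.** Conitzer [2009] finds the peak of a single-peaked preference by binary search on adjacent alternatives, which is the comparison used in Theorem 5.2. The reduction of concave problems with two criteria to a search along a trade-off curve appears in Geoffrion [1967].

## 7 Conclusions

The convergence theorem for sortable target function spaces follows from one Condorcet cycle and an inspection of the first query. The same argument shows that the theorem applies only to problems with at most two metric vectors. For restricted families, sortability alone does not make the voting-guided learner converge. A geometric rate does hold on a fixed pool whose committee represents the teacher.

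## References

- Miguel Á. Ballester and Guillaume Haeringer. 2011. A characterization of the single-peaked domain. *Social Choice and Welfare* 36(2), 305–322.
- Duncan Black. 1948. On the rationale of group decision-making. *Journal of Political Economy* 56(1), 23–34.
- Marquis de Condorcet. 1785. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix.* Paris.
- Vincent Conitzer. 2009. Eliciting single-peaked preferences using comparison queries. *Journal of Artificial Intelligence Research* 35, 161–191. arXiv:1401.3449.
- Arthur M. Geoffrion. 1967. Solving bicriterion mathematical programs. *Operations Research* 15(1), 39–54.
- Amartya K. Sen. 1966. A possibility theorem on majority decisions. *Econometrica* 34(2), 491–499.
- H. S. Seung, M. Opper, and H. Sompolinsky. 1992. Query by committee. In *Proceedings of COLT '92*, 287–294.
- Yanjun Wang, Zixuan Li, Chuan Jiang, Xiaokang Qiu, and Sanjay G. Rao. 2023. Comparative synthesis: Learning near-optimal network designs by query. *Proc. ACM Program. Lang.* 7(POPL). doi:10.1145/3571197. Statement numbers refer to arXiv:2105.11620.
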